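\documentclass[a4paper,10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\I}[1]{\mathbb{I}\{#1\}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ldim}{\underline{\dim}\,}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Cooled L\'evy Flights on the Line\\ and the Markov--Krein Correspondence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $L$ be a symmetric $\alpha$-stable process on the line, and let $U$ be a confining
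potential whose force is locally Lipschitz and grows at least linearly. Consider
$dZ=-U'(Z)dt+\sigma(t)dL$ with a continuous temperature $\sigma(t)\to0$ such that
$\int^\infty\sigma^\alpha=\infty$. We solve the Cauchy case $\alpha=1$ exactly. For every
such potential and schedule, the law of $Z(t)$ converges to the Markov--Krein transform
of $(1+\sgn U')/2$. For finitely many non-degenerate wells this is Kerov's transition
measure of the interlacing minima and maxima. For general $\alpha$ we prove convergence,
and characterise the limit, whenever the boundary of $\{U'=0\}$ has lower box dimension
less than $\min(\alpha,2-\alpha)$. For $\alpha>1$ this threshold is sharp: at dimension
$2-\alpha$ there is a smooth potential for which no schedule $t^{-\theta}$,
$0<\theta<1/\alpha$, produces a limit. The index $\alpha=1$ is also critical in a rugged
landscape. As $k\to\infty$, the limiting law for Rastrigin's potential $x^2/2+\cos(kx)/k$
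tends to a beta law if $\alpha<1$, to the semicircle law if $\alpha=1$, and to the Dirac
mass at $0$ if $\alpha>1$.
\end{abstract}

PACS numbers: 05.40.Fb, 02.50.Ey, 02.50.Ga

\section{Introduction}

This paper is about the final position of a L\'evy particle which is cooled slowly in a
one-dimensional potential $U$. For a Brownian particle this question belongs to the
classical theory of simulated annealing \cite{CHS,HKS}. That theory rests on a formula:
at noise level $\sigma$ the stationary density is proportional to $\exp(-2U/\sigma^2)$.
Logarithmic cooling lets the particle follow this density down to the global minima.

Szu and Hartley \cite{SH} proposed to speed up the search by Cauchy jumps and the schedule
$1/t$. Pavlyukevich \cite{P07,P08} studied a continuous-time version without a Metropolis
step,
\begin{equation}\label{eq:Z}
Z(t)=z-\int_0^tU'(Z(u))\,du+\int_0^t\sigma(u)\,dL(u),
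\end{equation}
where $L$ is symmetric $\alpha$-stable and $U$ has finitely many critical points, all
non-degenerate. If $\sigma(t)\approx t^{-\theta}$ with $\theta<1/\alpha$, the law of $Z(t)$
converges to the invariant law of a Markov chain on the local minima. If $\theta>1/\alpha$,
the particle is trapped. It is suggested in \cite{P07} that the limit can be used to
reconstruct the wells, and to find the global minimum when deep wells are also wide.

The method of these papers comes from the metastability theory of \cite{IP}, which has
since been developed for other dynamics and other heavy-tailed noises, see e.g.\
\cite{HP,WR}. It separates the relaxation inside a well from rare big jumps between
wells. Hence it needs isolated attractors, and it gives the limit only as the null vector
of a matrix. Exact stationary densities have been found for special potentials, such as
$x^{2m}$ with Cauchy noise \cite{CGKMT,DS} and the infinite box \cite{DHH}.

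We take a different route, which makes no use of wells. Throughout, the force $U'$ is
locally Lipschitz, points inwards and grows at least linearly at infinity, and the
temperature is continuous, tends to zero and satisfies $\int^\infty\sigma^\alpha=\infty$.
Our starting point is that the stationary flux of jumps across a point is the field of a
Riesz potential, and that this field has the sign of $U'$. We obtain three results.

First, Cauchy annealing is exactly solvable. The limit exists with no assumption on the
critical points, and it is obtained from the sign of $U'$ by the Markov--Krein
correspondence of the theory of moments \cite{KN,K93}. The schedule $1/t$ is included.

Second, for every $\alpha$ the sign of the Riesz field determines the limit, provided the
boundary of the critical set has lower box dimension below $\min(\alpha,2-\alpha)$. The
proof rests on a monotonicity formula for the direction of the field. For $\alpha>1$ the
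threshold is sharp, since at dimension $2-\alpha$ the law of the particle can oscillate
for ever. This is impossible for $\alpha=1$.

Third, we let the number of wells grow after the cooling is complete. In Rastrigin's
funnel the limiting law concentrates near the global minima if and only if $\alpha>1$.
Cauchy flights end up distributed according to Wigner's semicircle law.

Several ingredients have earlier sources. The Cauchy process is the boundary trace of a
reflected planar Brownian motion \cite{Sp}, and a drift corresponds to oblique reflection.
Seen in this way, our constant temperature formula (Theorem~\ref{th:const}) and its
continuity in the force are half-plane counterparts of results in \cite{HLS,BCMR}. We give
a short direct proof. Transition measures of interlacing sequences, and the place of the
semicircle law among their limits, are due to Kerov \cite{K93}. The monotonicity formula
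combines the extension method of \cite{MO,CS} with the $L^1$ argument for conservation
laws \cite{Kr}. The coupling in Lemma~\ref{l:stat} is the order coupling of \cite{KS}.
Alternating perturbations on ever finer scales were used in \cite{vER} to produce Gibbs
measures without a zero temperature limit.

\section{Object of study and results}

\subsection{L\'evy flights and their flux}

Let $L$ be the symmetric stable process with L\'evy measure $|y|^{-1-\alpha}dy$,
$\alpha\in(0,2)$, as in \cite{P07}. An integration by parts gives its generator the form
\begin{equation}\label{eq:T}
\cA\varphi=T\varphi',\qquad
T\zeta(x)=\frac1\alpha\int_0^\infty\frac{\zeta(x+y)-\zeta(x-y)}{y^\alpha}\,dy .
\end{equation}
The \textit{flux} of a probability measure $\mu$ is the distribution $F_\mu$ defined by
$\langle F_\mu,\zeta\rangle=\int T\zeta\,d\mu$, $\zeta\in C_c^\infty(\R)$. Since $T\zeta$ is
bounded and continuous, weak convergence of measures implies convergence of fluxes.
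Put $K(x)=\sgn(x)|x|^{-\alpha}$. Outside the support of $\mu$ the flux is a smooth
function, with
\begin{equation}\label{eq:F}
F_\mu(x)=\frac1\alpha\int K(x-t)\,\mu(dt),\qquad
F_\mu'(x)=-\int\frac{\mu(dt)}{|x-t|^{1+\alpha}}<0 .
\end{equation}
It is the net rate at which jumps carry mass across $x$ from left to right.

\subsection{External potential and cooling schedule}

For $c>0$ and $R\geq1$, let $\cB=\cB(c,R)$ be the class of locally Lipschitz functions $b$
with $xb(x)\geq cx^2$ for $|x|\geq R$. A potential $U$ is \textit{confining} if $U'$ lies
in one of these classes. It may have flat pieces, degenerate critical points and
infinitely many wells. We put
\[
\Gamma=\partial\{U'=0\},\qquad
\ldim\Gamma=\liminf_{r\to0}\frac{\ln N_\Gamma(r)}{\ln(1/r)},
\]
where $N_\Gamma(r)$ is the least number of intervals of length $r$ that cover $\Gamma$.

A schedule $\sigma:[0,\infty)\to(0,\infty)$ is \textit{slow} if it is continuous,
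$\sigma(t)\to0$ and $\int_0^\infty\sigma^\alpha dt=\infty$. It need not be monotone. The
schedule $(t_0+t)^{-\theta}$, $t_0>0$, is slow exactly when $0<\theta\leq1/\alpha$. The
trapping theorem of \cite{P07,P08} shows that the divergence of the integral cannot be
dropped.

\subsection{Cauchy flights}

For a probability measure $\mu$ and $\im z>0$, let $G_\mu(z)=\int(z-x)^{-1}\mu(dx)$. Then
$\arg G_\mu\in(-\pi,0)$ is a bounded harmonic function, so the \textit{phase}
\[
\xi(x)=1+\pi^{-1}\arg G_\mu(x+i0)\in[0,1]
\]
exists almost everywhere. The phase determines $\arg G_\mu$, hence $G_\mu$ up to a positive
factor, hence $\mu$. One calls $\mu$ the \textit{Markov--Krein transform} of $\xi$. If
$|\xi(x)-\I{x>0}|\leq C/(1+|x|)$, then $\mu$ has phase $\xi$ if and only if
\begin{equation}\label{eq:MK}
\int\frac{\mu(dx)}{z-x}=\frac1z\exp\int\frac{\I{x>0}-\xi(x)}{z-x}\,dx,\qquad\im z>0 .
\end{equation}
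Indeed, the argument of the right-hand side is the Poisson integral of $-\pi(1-\xi)$, and
both sides are asymptotic to $1/z$ as $z\to i\infty$.

\begin{theorem}[Cauchy flights, constant temperature]\label{th:const}
Let $\alpha=1$, let $U$ be confining, and let $\sigma\equiv\varepsilon>0$. The stationary
law of \eqref{eq:Z} is the Markov--Krein transform of
\[
\xi_\varepsilon(x)=\frac12+\frac1\pi\arctan\frac{U'(x)}{\pi\varepsilon}.
\]
It has the density
\begin{equation}\label{eq:dens}
p_\varepsilon(x)=\frac{\varepsilon}{|x|\sqrt{U'(x)^2+\pi^2\varepsilon^2}}
\exp\Big(\mathrm{p.v.}\!\int\frac{\I{y>0}-\xi_\varepsilon(y)}{x-y}\,dy\Big),\quad x\neq0 .
\end{equation}
If $U$ is a polynomial, then $p_\varepsilon(x)$ is proportional to $\prod_w|x-w|^{-2}$,
where $w$ runs, with multiplicities, over the roots of $U'(w)=-i\pi\varepsilon$ in the
lower half-plane.
\end{theorem}

For $U=x^4/4$ and $\pi\varepsilon=1$ this is the density $1/(\pi(1-x^2+x^4))$ of
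\cite{CGKMT}.

\begin{theorem}[Cauchy flights, convergence]\label{th:cauchy}
Let $\alpha=1$. For every confining potential, every slow schedule and every initial point,
the law of $Z(t)$ converges weakly to the Markov--Krein transform $\mu_U$ of
$\xi_0=(1+\sgn U')/2$, where $\sgn0=0$.
\end{theorem}

\subsection{General stability index}

We call a probability measure $\mu$ \textit{balanced} for $U$ if it is carried by
$\{U'=0\}$ and
\[
F_\mu\geq0\text{ on }\{U'>0\},\quad F_\mu\leq0\text{ on }\{U'<0\},\quad
F_\mu=0\text{ in the interior of }\{U'=0\}.
\]
These conditions involve only the sign of $U'$.

\begin{theorem}[slow cooling, convergence]\label{th:general}
Let $\alpha\in(0,2)$, and let $U$ be confining with $\ldim\Gamma<\min(\alpha,2-\alpha)$.
Then there is exactly one balanced measure $\mu_U$. For every slow schedule and every
initial point, the law of $Z(t)$ converges weakly to $\mu_U$.
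\end{theorem}

\begin{theorem}[slow cooling, oscillation]\label{th:chaos}
Let $\alpha\in(1,2)$. There is a confining potential $U\in C^\infty$ with
$\ldim\Gamma=2-\alpha$ such that, for every schedule $\sigma(t)=(t_0+t)^{-\theta}$ with
$0<\theta<1/\alpha$ and every initial point,
\[
\limsup_{t\to\infty}\Prob\big(Z(t)<-\tfrac12\big)\geq\tfrac23,\qquad
\limsup_{t\to\infty}\Prob\big(Z(t)>\tfrac12\big)\geq\tfrac23 .
\]
In particular, the law of $Z(t)$ has no limit.
\end{theorem}

The next statement solves the reconstruction problem mentioned in \cite{P07}. It also
shows that singular continuous laws occur as limits.

\begin{corollary}[slow cooling, inverse problem]\label{c:inv}
Let $\alpha\in(0,2)$.

(a) Let the critical points of a confining potential be $m_1<s_1<\dots<s_{n-1}<m_n$,
alternately minima and maxima. Then $\mu_U=\sum p_i\delta_{m_i}$ with all $p_i>0$, and $s_j$
is the only zero of $\sum_ip_iK(x-m_i)$ in $(m_j,m_{j+1})$. For fixed minima, $s\mapsto p$
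is a bijection of $\prod_j(m_j,m_{j+1})$ onto the set of strictly positive probability
vectors. For $\alpha=1$,
\begin{equation}\label{eq:kerov}
p_i=\frac{\prod_{j}(m_i-s_j)}{\prod_{j\neq i}(m_i-m_j)} .
\end{equation}

(b) Every probability measure with compact support of lower box dimension less than
$\min(\alpha,2-\alpha)$ equals $\mu_U$ for some confining $U\in C^\infty$. For $\alpha=1$ it
suffices that the compact support has Lebesgue measure zero.
\end{corollary}

Formula \eqref{eq:kerov} is Kerov's transition measure \cite{K93}. If the $m_i$ and $s_j$
are the corners of a Young diagram, it gives the probabilities with which the Plancherel
growth process adds a box.

\subsection{Many wells}

Let $\nu_\alpha$ be the law on $(-1,1)$ with density proportional to
$(1-x^2)^{\alpha/2-1}$. It is the stationary law of L\'evy flights in a box \cite{DHH}.

\begin{theorem}[many wells, phase transition]\label{th:many}
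Let $U_k$ be confining potentials, each with finitely many critical points, all in
$[-1,1]$. Assume that $\I{U_k'>0}\to\xi$ weak$^*$ in $L^\infty(\R)$.

(a) If $\alpha<1$ and $0<\xi<1$ a.e.\ on $(-1,1)$, then $\mu_{U_k}\to\nu_\alpha$.

(b) If $\alpha=1$, then $\mu_{U_k}$ converges to the Markov--Krein transform of $\xi$.

(c) For Rastrigin's potentials $U_k(x)=x^2/2+\cos(kx)/k$,
\[
\mu_{U_k}\to
\begin{cases}
\nu_\alpha,&\alpha<1,\\
\frac2\pi\sqrt{1-x^2}\,\I{|x|<1}\,dx,&\alpha=1,\\
\delta_0,&\alpha>1.
\end{cases}
\]
In the last case $\int x^2\mu_{U_k}(dx)=\mathcal O(k^{1-\alpha})$.
\end{theorem}

Comparison with $U_k(\pi/k)$ shows that the global minima of Rastrigin's potential lie in
$[-\pi/k,\pi/k]$. Thus the last case is a concentration near the global minima.

In the proofs, $C$ and $c'$ denote positive constants which may change from line to line.

\section{Reduction to a stationary problem}

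\subsection{Estimates that are uniform in the force}

For $b\in\cB$ consider
\begin{equation}\label{eq:X}
dX=-b(X)\,dt+dL .
\end{equation}
The process $X-L$ solves an ordinary differential equation with a locally Lipschitz
right-hand side, and there is no explosion because the drift points inwards. Thus $X$ is
pathwise unique and continuous in its initial point. By Gronwall's lemma, for a given
noise path, $X(t)$ increases with the initial point and decreases with $b$. The same holds
for the time-dependent forces used below. Put $\gamma=\alpha/2<\min(1,\alpha)$.

\begin{lemma}\label{l:stat}
Equation \eqref{eq:X} has a unique stationary law $\mu_b$, and $\{\mu_b:b\in\cB\}$ is tight.
For every $M>0$,
\begin{equation}\label{eq:mix}
\sup_{b\in\cB}\ \sup_{|x|\leq M}\ \sup_{u\in\R}
\big|\Prob_x(X(t)<u)-\mu_b(-\infty,u)\big|\to0,\qquad t\to\infty .
\end{equation}
If $\varphi\in C^2$, $\varphi''$ is bounded and $|\varphi'(x)|\leq C(1+|x|)^{\gamma-1}$, then
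$b\varphi'\in L^1(\mu_b)$ and
\begin{equation}\label{eq:stat}
\int b\varphi'\,d\mu_b=\int T\varphi'\,d\mu_b .
\end{equation}
In particular, $F_{\mu_b}=b\,\mu_b$.
\end{lemma}

\begin{proof}
For $\varphi$ as in the statement, $|\varphi(x+y)-\varphi(x)|\leq C\min(|y|,|y|^\gamma)$.
Hence $\cA\varphi$ is bounded, and the local martingale in It\^o's formula for $\varphi(X)$
is a martingale. One such function is a smooth even $V$ which is non-decreasing on
$[0,\infty)$, vanishes on $[-R,R]$ and equals $|x|^\gamma$ for $|x|\geq2R$. For all
$b\in\cB$ we have $bV'\geq0$ and $bV'\geq c\gamma V-C$. Therefore
\begin{equation}\label{eq:lyap}
\E_xV(X(t))\leq e^{-c\gamma t}V(x)+C,
\end{equation}
where $C$ depends only on $\alpha,c,R$. This remains true for a time-dependent force with
values in $\cB$. The Krylov--Bogolyubov argument gives a stationary law $\mu_b$ with
$\int V\,d\mu_b\leq C$, so these laws are tight. It\^o's formula for $V(X)$ in the stationary
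regime shows that $bV'\in L^1(\mu_b)$. Then $b\varphi'\in L^1(\mu_b)$, and It\^o's formula
for $\varphi(X)$ gives \eqref{eq:stat}.

To prove \eqref{eq:mix}, start $X$ at $x$ and a second solution $X'$ from $\mu_b$. Drive them
by independent noises until $\tau=\inf\{t:X(t)\leq X'(t)\}$, and by the same noise
afterwards. The order persists after $\tau$, so
\[
\mu_b(-\infty,u)\leq\Prob_x(X(t)<u)+\Prob(\tau>t).
\]
Let $A\geq2R$. If both particles are in $[-A,A]$, an upward jump of $X'$ larger than $2A$
puts them in order. Such jumps have rate $(2A)^{-\alpha}/\alpha$. By the compensation
formula, the expected time before $\tau$ during which both particles are in $[-A,A]$ is at
most $\alpha(2A)^\alpha$. With \eqref{eq:lyap} this yields
\[
\Prob(\tau>t)\leq\frac{\E(\tau\wedge t)}{t}\leq\frac{\alpha(2A)^\alpha}{t}+\frac{V(x)+2C}{A^\gamma}.
\]
Let $t\to\infty$ and then $A\to\infty$. Exchanging the roles of $X$ and $X'$ gives the
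opposite bound. This proves \eqref{eq:mix}, and with it the uniqueness of $\mu_b$.
\end{proof}

\subsection{Comparison with two constant forces}

Let $U'\in\cB$. For $\lambda,\lambda'\geq1$ define
\[
b_{\lambda,\lambda'}=\lambda\max(U',0)+\lambda'\min(U',0)\in\cB,
\qquad \mu_{\lambda,\lambda'}=\mu_{b_{\lambda,\lambda'}} .
\]

\begin{lemma}\label{l:comp}
Let $\sigma$ be slow. Let $s_k<t_k$ satisfy $s_k\to\infty$ and
$\int_{s_k}^{t_k}\sigma^\alpha\to\infty$, and let $1\leq\lambda_k\leq\sigma^{-\alpha}\leq\lambda_k'$
on $[s_k,t_k]$. Then, uniformly in $u$,
\[
\mu_{\lambda_k,\lambda_k'}(-\infty,u)-o(1)\leq\Prob(Z(t_k)<u)\leq
\mu_{\lambda_k',\lambda_k}(-\infty,u)+o(1).
\]
Consequently, if $\mu_{\lambda,\lambda'}\to\mu$ as $\min(\lambda,\lambda')\to\infty$, then the
law of $Z(t)$ converges to $\mu$ for every slow schedule and every initial point.
\end{lemma}

\begin{proof}
In the new time $\int_0^t\sigma^\alpha$, the noise in \eqref{eq:Z} is again a copy of $L$,
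and the force is $\sigma^{-\alpha}U'$. From some moment on this force lies in $\cB$, so
the laws of $Z(s_k)$ are tight by \eqref{eq:lyap}. On $[s_k,t_k]$ we have
$b_{\lambda_k,\lambda_k'}\leq\sigma^{-\alpha}U'\leq b_{\lambda_k',\lambda_k}$. Hence $Z$ stays
between the two solutions of \eqref{eq:X} with these forces which start from $Z(s_k)$ and
use the same noise. They run for the time $\int_{s_k}^{t_k}\sigma^\alpha$, and
\eqref{eq:mix} gives the inequalities.

For the last assertion take any $t_k\to\infty$. Define $s_k$ by
$\int_0^{s_k}\sigma^\alpha=\frac12\int_0^{t_k}\sigma^\alpha$, and let $\lambda_k,\lambda_k'$ be
the minimum and the maximum of $\sigma^{-\alpha}$ on $[s_k,t_k]$. Both tend to infinity.
\end{proof}

\section{Exact solution for Cauchy flights}

\begin{proof}[Proof of Theorem~\ref{th:const}]
Let $b\in\cB$ and $G=G_{\mu_b}$. For $\im z>0$ take $\varphi(x)=\log(z-x)$ in
\eqref{eq:stat}. We have $\varphi'(x)=1/(x-z)$ and
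\[
T\varphi'(x)=\mathrm{p.v.}\!\int\frac{dy}{(y-z)(y-x)}=\frac{i\pi}{z-x}.
\]
Hence
\begin{equation}\label{eq:RH}
\int\frac{b(x)\,\mu_b(dx)}{z-x}=-i\pi G(z).
\end{equation}
Let $p$ be the density of the absolutely continuous part of $\mu_b$. The imaginary part of
\eqref{eq:RH} says that $\re G$ is the Poisson integral of $b\mu_b$, while $-\im G/\pi$ is
the Poisson integral of $\mu_b$. By Fatou's theorem,
\begin{equation}\label{eq:bv}
G(x+i0)=(b(x)-i\pi)\,p(x)\quad\text{a.e.}
\end{equation}
The function $G/(G-i)$ is bounded, analytic and not identically zero, so its boundary
values are non-zero a.e.\ \cite{Ga}. Thus $p>0$ a.e., and the phase of $\mu_b$ is
\begin{equation}\label{eq:phase}
\tfrac12+\tfrac1\pi\arctan(b/\pi).
\end{equation}
A linear time change turns \eqref{eq:Z} with $\sigma\equiv\varepsilon$ into \eqref{eq:X} with
$b=U'/\varepsilon$. This proves the first assertion.

The phase \eqref{eq:phase} is locally Lipschitz and differs from $\I{x>0}$ by at most
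$1/(c|x|)$ for $|x|\geq R$. So \eqref{eq:MK} applies, and by the Plemelj formula $G$ extends
continuously to $\R\setminus\{0\}$. A shift of the origin shows that it also extends to $0$.
Therefore $\mu_b$ has no singular part, and taking moduli in \eqref{eq:bv} gives
\eqref{eq:dens}.

If $U$ is a polynomial, consider
$Q(z)=\prod_{\im w>0}(z-\bar w)\big/\prod_{\im w<0}(z-w)$, where $w$ runs over the roots of
$U'+i\pi\varepsilon$. In the upper half-plane $\arg Q$ is bounded and harmonic. Its boundary
values are $-\arg(U'(x)+i\pi\varepsilon)=\arg G(x+i0)$. So $G/Q$ is a positive constant, and
$p$ is proportional to $|Q|/|U'+i\pi\varepsilon|$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cauchy}]
As $\min(\lambda,\lambda')\to\infty$, the phase \eqref{eq:phase} of $\mu_{\lambda,\lambda'}$
tends pointwise to $\xi_0$, and the bound $1/(c|x|)$ holds uniformly. By dominated
convergence, every limit point of the tight family $\mu_{\lambda,\lambda'}$ satisfies
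\eqref{eq:MK} with $\xi=\xi_0$. So there is only one limit point, and Lemma~\ref{l:comp}
applies.
\end{proof}

\section{Convergence for a general stability index}

Every limit point $\mu$ of $\mu_{\lambda,\lambda'}$ as $\min(\lambda,\lambda')\to\infty$ is
balanced. Indeed, the three conditions on the flux hold for $\mu_{\lambda,\lambda'}$ by
Lemma~\ref{l:stat}, and they pass to the limit. If $\zeta\geq0$ is a test function
supported in $\{U'>0\}$, then
$\lambda\int\zeta U'\,d\mu_{\lambda,\lambda'}\leq\|T\zeta\|_\infty$. So $\mu\{U'>0\}=0$, and
likewise $\mu\{U'<0\}=0$.

By tightness and Lemma~\ref{l:comp}, Theorem~\ref{th:general} will follow once we show that
there is at most one balanced measure.

\subsection{A monotonicity formula}

For a probability measure $\mu$ on $[-R,R]$ and $z=x+iy$, $y>0$, consider its Riesz field
\[
H(z)=h+ig=\int\frac{z-t}{|z-t|^{1+\alpha}}\,\mu(dt).
\]
Since $g>0$, we can write $H=e^{\rho+i\vartheta}$ with $\vartheta\in(0,\pi)$. For $\alpha=1$
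we have $H=\overline{G_\mu}$, and the angle $\vartheta$ is harmonic. The next lemma replaces
harmonicity for the other values of $\alpha$. Put $a=1-\alpha$.

\begin{lemma}\label{l:mono}
Let $\mu_1,\mu_2$ be probability measures on $[-R,R]$ with angles $\vartheta_1,\vartheta_2$,
and let
\[
M(y)=\int_\R|\vartheta_1-\vartheta_2|(x+iy)\,dx .
\]
Then $y^{-|a|}M(y)$ is non-increasing on $(0,\infty)$. If $M\equiv0$, then $\mu_1=\mu_2$.
\end{lemma}

\begin{proof}
Differentiation under the integral gives $h_y=g_x$ and $h_x+g_y=ag/y$. In other words,
$(\partial_x+i\partial_y)\bar H=ag/y$. Dividing by $\bar H$ and separating real and
imaginary parts, we get
\begin{equation}\label{eq:CR}
\rho_x+\vartheta_y=\frac ay\sin\vartheta\cos\vartheta,\qquad
\rho_y-\vartheta_x=\frac ay\sin^2\vartheta .
\end{equation}
Eliminating $\rho$ leaves a closed equation for the angle,
\[
\Delta\vartheta=\dv\Big(\frac ay\,\Phi(\vartheta)\Big),\qquad
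\Phi(\vartheta)=(-\sin^2\vartheta,\ \sin\vartheta\cos\vartheta).
\]
Note that $\Phi'=(-\sin2\vartheta,\cos2\vartheta)$ is a unit vector. Thus
$\psi=\vartheta_1-\vartheta_2$ solves $\Delta\psi=\dv(B\psi)$ with the smooth vector field
\[
B=(B_1,B_2)=\frac ay\int_0^1\Phi'(\vartheta_2+s\psi)\,ds,\qquad |B|\leq\frac{|a|}y .
\]
Kato's inequality $\Delta|\psi|\geq\sgn(\psi)\Delta\psi$ gives, in the sense of
distributions,
\begin{equation}\label{eq:kato}
\Delta|\psi|\geq\dv(B|\psi|).
\end{equation}

Each field is a positive combination of the vectors $z-t$, $|t|\leq R$. Hence
\begin{equation}\label{eq:cone}
|\psi(z)|\leq\arg(z-R)-\arg(z+R).
\end{equation}
The integral of the right-hand side over $x$ is $2\pi R$, and for $|x|\geq2R$ it is at most
$8Ry/x^2$. So $M$ is continuous and bounded. Test \eqref{eq:kato} against
$\chi(x/n)\omega(y)$, where $\chi$ is a cut-off function and $\omega\geq0$, and let
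$n\to\infty$. We obtain $M''\geq J'$, where
\[
J(y)=\int B_2|\psi|\,dx,\qquad |J(y)|\leq|a|M(y)/y .
\]
Thus $M'-J$ is a non-decreasing function. If it were positive somewhere, $M$ would be
unbounded, because $J(y)\to0$ as $y\to\infty$. Therefore $M'\leq J\leq|a|M/y$, which is the
first assertion.

If $M\equiv0$, then \eqref{eq:CR} shows that $H_1/H_2$ is constant. The constant is $1$, as
one sees by letting $z\to\infty$. As $y\to0$, the measure $y^{\alpha-1}g_j(x+iy)\,dx$ tends
to $\mu_j$ times a constant depending only on $\alpha$. Hence $\mu_1=\mu_2$.
\end{proof}

\subsection{Boundary values of the angle}

\begin{lemma}\label{l:bdry}
Let $\mu$ be balanced, let $x\notin\Gamma$, and put $d=\dist(x,\Gamma)$. Then
\[
\big|\vartheta(x+iy)-\tfrac\pi2(1-\sgn U'(x))\big|\leq C\min(1,y/d),
\]
where $C$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
The sign of $U'$ is constant on $(x-d,x+d)$. By translation and scaling we may take $x=0$
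and $d=1$, and it suffices to consider small $y$. The difference between the kernels of $h$
and of $\alpha F_\mu$ is odd, and
\begin{equation}\label{eq:ker}
\big|t(t^2+y^2)^{-(1+\alpha)/2}-K(t)\big|\leq C\min\big(|t|^{-\alpha},\,y^2|t|^{-2-\alpha}\big).
\end{equation}

Suppose $U'>0$ on $(-1,1)$. Then $\mu(-1,1)=0$. Put $q=\int|t|^{-1-\alpha}\mu(dt)$. Since
$F_\mu(\frac12)\geq0$, formula \eqref{eq:F} gives
$F_\mu(0)\geq F_\mu(0)-F_\mu(\frac12)\geq c'q$. By \eqref{eq:ker},
$h(iy)\geq\alpha F_\mu(0)-Cy^2q$, while $g(iy)\leq yq$. So $\vartheta(iy)\leq Cy$ for small
$y$. The case $U'<0$ is symmetric.

Suppose $U'=0$ on $(-1,1)$. We claim that $|h(iy)|\leq Cy\,g(iy)$ for $y\leq\frac14$. This
inequality survives weak limits. After mollification we may therefore assume that $\mu$ has
a density $p\in C_c^\infty$ and that $F_\mu=-Tp$ vanishes on $(-\frac34,\frac34)$. Then
$\cA p=Tp'=0$ there. By Dynkin's formula and the exit law of an interval \cite{BGR},
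\[
p(t)=\frac{\sin(\pi\alpha/2)}{\pi}\int_{|s|>r}\Big(\frac{r^2-t^2}{s^2-r^2}\Big)^{\alpha/2}
\frac{p(s)}{|s-t|}\,ds,\qquad |t|<r\leq\tfrac12 .
\]
With $r=\frac12$ this gives $p(t)\geq c'p(0)$ and $|p'(t)|\leq Cp(0)$ for $|t|\leq\frac14$.
With $r=\frac14$ and $t=0$ it gives $\int_{|s|>1/4}|s|^{-1-\alpha}p(s)\,ds\leq Cp(0)$. Now use
$F_\mu(0)=0$, the bound \eqref{eq:ker} and the oddness of the kernel:
\[
|h(iy)|\leq Cp(0)\Big(\int_0^{1/4}\min(t^{1-\alpha},y^2t^{-1-\alpha})\,dt+y^2\Big)
\leq Cp(0)\,y^{2-\alpha}.
\]
On the other hand, integration over $|t|\leq y$ gives $g(iy)\geq c'p(0)y^{1-\alpha}$. This
proves the claim and the lemma.
\end{proof}

\subsection{Uniqueness and the inverse problem}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Let $\mu_1,\mu_2$ be balanced. Both are carried by $[-R,R]$. For $y<\frac12$, cover $\Gamma$
by $N_\Gamma(y)$ intervals of length $y$ with centres $x_j$. By Lemma~\ref{l:bdry},
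\[
|\vartheta_1-\vartheta_2|(x+iy)\leq C\sum_j\frac{y}{y+|x-x_j|}.
\]
We use this for $|x|\leq2R$ and \eqref{eq:cone} for $|x|>2R$, and find
\[
y^{-|a|}M(y)\leq C\,N_\Gamma(y)\,y^{1-|a|}\ln(1/y).
\]
Since $1-|a|=\min(\alpha,2-\alpha)>\ldim\Gamma$, the right-hand side tends to zero along some
sequence $y\to0$. By Lemma~\ref{l:mono}, $M\equiv0$ and $\mu_1=\mu_2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:inv}]
(a) At an isolated atom the flux tends to $-\infty$ from the left and to $+\infty$ from the
right. So when the critical set is finite, a balanced measure charges only local minima.
If $p_i=0$, the flux would be strictly decreasing near $m_i$, which is incompatible with
its signs on the two sides. On $(m_j,m_{j+1})$ the flux decreases strictly from $+\infty$ to
$-\infty$, and its zero must be $s_j$. This proves injectivity. Conversely, given positive
weights, define the $s_j$ as these zeros. Then $\sum p_i\delta_{m_i}$ is balanced for any
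confining potential with these minima and maxima, so it equals $\mu_U$. For $\alpha=1$,
\eqref{eq:MK} gives $G_{\mu_U}(z)=\prod(z-s_j)/\prod(z-m_i)$, and \eqref{eq:kerov} lists its
residues.

(b) Let $S=\supp\mu$. Choose $U'\in C^\infty$ which vanishes on $S$, has the sign of $F_\mu$
off $S$, and equals $x$ for large $|x|$. This is possible because the sets where it has to
be positive or negative are open. By \eqref{eq:F}, the zero set of $U'$ consists of $S$ and
at most one point in each bounded gap of $S$. So it has empty interior, $\mu$ is balanced,
and $N_\Gamma(r)\leq2N_S(r)$. Theorem~\ref{th:general} gives $\mu=\mu_U$. If $\alpha=1$ and
$S$ is a null set, then $G_\mu(x+i0)=F_\mu(x)$ off $S$. Hence $\mu$ has phase $\xi_0$, and
Theorem~\ref{th:cauchy} applies.
\end{proof}

\section{Oscillation at the critical dimension}

In this section $\alpha\in(1,2)$. We start from a potential which is flat on $[-1,1]$ and
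add generations of short slopes. Odd generations push to the left and even ones to the
right. Each generation is so gentle that it is felt only at a much lower temperature than
the previous ones, and at that temperature it overrides them.

\subsection{Steerable configurations}

Let $E\subset O\subset(-1,1)$ be open sets. We think of $O$ as the part of the potential that
is still flat, and of $E$ as the room reserved for future slopes. Call $(O,E)$
\textit{steerable} if every probability measure $\mu$ on $[-1,1]$ with $\mu(E)=0$ satisfies
\begin{align}
F_\mu\geq0\text{ on }O\quad&\Longrightarrow\quad\mu(-\infty,-\tfrac12)>\tfrac23,\label{eq:left}\\
F_\mu\leq0\text{ on }O\quad&\Longrightarrow\quad\mu(\tfrac12,\infty)>\tfrac23.\label{eq:right}
\end{align}
The pair $O=E=(-1,1)$ is steerable. Indeed, a measure on $\{-1,1\}$ with $F_\mu\geq0$ on
$(-1,1)$ has no atom at $1$, and symmetrically.

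The constructions below commute with the reflection $x\mapsto-x$, so we only check
\eqref{eq:left}. We use repeatedly that the inequality $\mu(-\infty,-\frac12)\leq\frac23$ and
the sign of the flux on an open set are preserved under weak limits.

We need a family of oscillating test functions. Fix a smooth probability density $v_1$
which is positive exactly on $(-1,1)$. For $\eta<\frac14$, let $v=v_\eta$ be the
$1$-periodisation of $\eta^{-1}v_1(x/\eta)$. Its Fourier coefficients satisfy
$|\hat v_j|\leq C/(1+\eta|j|)$. For $\alpha>1$ the operator $T$ acts on bounded Lipschitz
functions, and $Te^{i\omega x}=ic_\alpha\sgn(\omega)|\omega|^{\alpha-1}e^{i\omega x}$ with
$c_\alpha>0$. Since $\sum_{j\neq0}|\hat v_j||j|^{1-\alpha}\leq C\eta^{\alpha-2}$ and $T1=0$, there
is a smooth periodic function $w$ with
\[
Tw=v-1,\qquad 1\leq w\leq C\eta^{\alpha-2}.
\]
For $0\leq\chi\in C_c^\infty$ and $n\geq1$, the function $\zeta(x)=\chi(x)w(nx)$ satisfies
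\begin{equation}\label{eq:corr}
T\zeta(x)\leq n^{\alpha-1}\chi(x)\big(v(nx)-1\big)+C_\chi\eta^{\alpha-2}.
\end{equation}
Indeed, $T\zeta$ differs from $\chi\,T[w(n\,\cdot)]$ by at most
$\alpha^{-1}\|w\|_\infty\int|\chi(x+y)-\chi(x)||y|^{-\alpha}dy$, and this integral is bounded
because $1<\alpha<2$.

\begin{lemma}[thinning the reserve]\label{l:thin}
Let $(O,E)$ be steerable and $0<\kappa<\frac{\alpha-1}{2-\alpha}$. Put
$E_n=\{x\in E:\dist(x,n^{-1}\Z)<n^{-1-\kappa}\}$. Then $(O,E_n)$ is steerable for all large
$n$.
\end{lemma}

\begin{proof}
Suppose that $\mu_n$ violates \eqref{eq:left} for $(O,E_n)$ along a subsequence. Let
$0\leq\chi\in C_c^\infty(E)$ and $\eta=n^{-\kappa}$. Then $\chi(x)v(nx)$ vanishes outside $E_n$,
and $\int T\zeta\,d\mu_n\geq0$. By \eqref{eq:corr},
\[
\int\chi\,d\mu_n\leq C_\chi n^{1-\alpha+\kappa(2-\alpha)}\to0 .
\]
So a limit point of $\mu_n$ gives no mass to $E$ and violates \eqref{eq:left} for $(O,E)$.
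\end{proof}

\begin{lemma}[making room for slopes]\label{l:room}
Let $(O,E)$ be steerable and let $D\subset E$ be compact. Let $S=S(\eta,n)$ be the union of
those intervals $[(j-\eta)/n,(j+\eta)/n]$, $j\in\Z$, which meet $D$. If $\eta$ is small
enough, then $S\subset E$ and $(O\setminus S,E\setminus S)$ is steerable for all $n\geq1$.
\end{lemma}

\begin{proof}
Fix smooth functions $\phi_0,\phi_1$ with values in $[0,1]$. The function $\phi_1\not\equiv0$
is supported in $(-3,-2)$. The function $\phi_0$ equals $1$ on $[-\Lambda,\Lambda]$ and is
supported in $[-2\Lambda,2\Lambda]$, where $\Lambda>3$ is so large that
\[
c_0=\frac1\alpha\Big(4^{-\alpha}\int\phi_1-\int_{\Lambda-1}^\infty y^{-\alpha}dy\Big)>0 .
\]
Write $\delta=\eta/n$, and let $x_j$ be the centres of the intervals of $S$. For small $\eta$,
the intervals $[x_j-2\Lambda\delta,x_j+2\Lambda\delta]$ are disjoint, lie in a fixed compact
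subset of $E$, and have total length at most $C\eta$. Given $\zeta\in C_c^\infty(O)$ with
$0\leq\zeta\leq1$, put
\[
\tilde\zeta(x)=\zeta(x)\Big(1-\sum_j\phi_0\big(\tfrac{x-x_j}\delta\big)\Big)
+\sum_j\phi_1\big(\tfrac{x-x_j}\delta\big).
\]
Then $0\leq\tilde\zeta\leq1$ and $\tilde\zeta\in C_c^\infty(O\setminus S)$. Outside $E$ we have
$T\tilde\zeta\leq T\zeta+C\eta$. A point $x\in S$ has a bump of $\tilde\zeta$ on its left within
distance $4\delta$, and $\tilde\zeta$ vanishes on $[x,x+(\Lambda-1)\delta]$. Hence
$T\tilde\zeta\leq-c_0\delta^{1-\alpha}$ on $S$.

If $\mu(E\setminus S)=0$ and $F_\mu\geq0$ on $O\setminus S$, we conclude that
\begin{equation}\label{eq:room}
0\leq\int T\tilde\zeta\,d\mu\leq-c_0\delta^{1-\alpha}\mu(E)+\int_{\R\setminus E}T\zeta\,d\mu+C\eta .
\end{equation}
Suppose that such measures violate \eqref{eq:left} along a sequence $\eta\to0$, with arbitrary
values of $n$. Then $\delta^{1-\alpha}\to\infty$. By \eqref{eq:room}, $\mu(E)\to0$ and
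$\liminf\int T\zeta\,d\mu\geq0$ for every $\zeta$ as above. So a limit point gives no mass to $E$,
has non-negative flux on $O$, and violates \eqref{eq:left} for $(O,E)$.
\end{proof}

\begin{lemma}[pushing to the left]\label{l:push}
Let $(O,E)$ be steerable. There are a finite union $S\subset E$ of compact intervals, a smooth
$\beta\geq0$ which is positive exactly in the interior of $S$, and $r>0$ with the following
properties. The pair $(O\setminus S,E\setminus S)$ is steerable. Moreover,
$\mu_b(-\infty,-\frac12)>\frac23$ for every $b\in\cB(1,2)$ such that $b\geq\beta-r$ on $O$ and
\begin{equation}\label{eq:wall}
\sgn(x)\,b(x)\geq1/r\quad\text{for }|x|\geq1+r .
\end{equation}
\end{lemma}

\begin{proof}
We first find $r\in(0,1)$ and $\chi\in C_c^\infty(E)$, $0\leq\chi\leq1$, such that
$\mu_b(-\infty,-\frac12)>\frac23$ whenever $b\in\cB(1,2)$ satisfies \eqref{eq:wall},
$b\geq-r$ on $O$, and $\int\chi\,d\mu_b\leq r$. If there were none, we could take
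counterexamples $b_m$ for $r_m\to0$ and $\chi_m$ increasing to the indicator of $E$. Let $\mu$
be a limit point of the tight sequence $\mu_{b_m}$. Then $\mu(E)=0$. The identity
$F_{\mu_{b_m}}=b_m\mu_{b_m}$ shows that $F_\mu\geq0$ on $O$. Together with \eqref{eq:wall}, it
also shows that $\mu$ is carried by $[-1,1]$. This contradicts \eqref{eq:left}.

Now fix $\eta$ by Lemma~\ref{l:room} with $D=\supp\chi$. Let $S=S(\eta,n)$, and let
$\beta(x)=n^{\alpha-1}v(nx)$ on $S$ and $\beta=0$ elsewhere. Let $b\geq\beta-r$ on $O$, and take
$\zeta(x)=\chi(x)w(nx)\geq\chi(x)$. By \eqref{eq:stat} and \eqref{eq:corr},
\[
\int\chi\beta\,d\mu_b-C\eta^{\alpha-2}\leq\int\zeta b\,d\mu_b
\leq\int\chi\beta\,d\mu_b-n^{\alpha-1}\int\chi\,d\mu_b+C_\chi\eta^{\alpha-2}.
\]
Hence $\int\chi\,d\mu_b\leq r$ once $n$ is large, uniformly in $b$.
\end{proof}

\subsection{Construction of the potential}

\begin{proof}[Proof of Theorem~\ref{th:chaos}]
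Start from $O_0=E_0=(-1,1)$, and fix positive numbers $\kappa_k$ increasing strictly to
$\frac{\alpha-1}{2-\alpha}$. At step $k$ apply to $(O_{k-1},E_{k-1})$ Lemma~\ref{l:push} if $k$
is odd, and its mirror image if $k$ is even. (In the mirror image, $b\leq-\beta+r$ on $O$ and
\eqref{eq:wall} imply $\mu_b(\frac12,\infty)>\frac23$.) This gives $S_k$, $\beta_k$ and $r_k$.
Then thin the reserve by Lemma~\ref{l:thin}, with $\kappa=\kappa_k$ and with $n=n_k\geq k+2$
larger than the number of endpoints of $S_1,\dots,S_k$. Call the resulting steerable pair
$(O_k,E_k)$. The sets $S_k$ are disjoint.

Let $b_0$ be smooth, zero on $[-1,1]$, of the sign of $x$ elsewhere, and equal to $x^3$ for
$|x|\geq2$. Choose $\lambda_k\geq k$ successively, so large that
\begin{gather*}
\|\beta_k\|_{C^k}\leq2^{-k}\lambda_k,\qquad
\lambda_k|b_0(x)|\geq1/r_k\ \text{ for }|x|\geq1+r_k,\\
2\lambda_j\|\beta_k\|_\infty\leq r_j\lambda_k\ \text{ for all }j<k .
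\end{gather*}
Then
\[
U'=b_0+\sum_{k\geq1}(-1)^{k+1}\beta_k/\lambda_k
\]
is smooth and lies in $\cB(1,2)$.

Let $k$ be odd and $\lambda,\lambda'\in[\lambda_k,2\lambda_k]$. On $O_{k-1}$ the earlier terms of
the series vanish, and the later ones contribute at most $r_k$ in absolute value to
$b_{\lambda,\lambda'}$. So $b_{\lambda,\lambda'}\geq\beta_k-r_k$ on $O_{k-1}$, and \eqref{eq:wall}
holds with $r=r_k$. Therefore $\mu_{\lambda,\lambda'}(-\infty,-\frac12)>\frac23$. For even $k$ we
get $\mu_{\lambda,\lambda'}(\frac12,\infty)>\frac23$ in the same way.

For $\sigma(t)=(t_0+t)^{-\theta}$ and large $k$, let $[s_k,t_k]$ be the time interval on which
$\lambda_k\leq\sigma^{-\alpha}\leq2\lambda_k$. Since $\alpha\theta<1$,
\[
\int_{s_k}^{t_k}\sigma^\alpha\,dt\geq c'\lambda_k^{1/(\alpha\theta)-1}\to\infty .
\]
Lemma~\ref{l:comp} now gives the two inequalities of the theorem, along odd and even $k$.

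It remains to find the dimension. All slopes of generations after $k$ lie in $E_k$. Hence
$\Gamma$ is contained in the union of $\overline{E_k}$, the points $\pm1$ and the endpoints of
$S_1,\dots,S_k$. This union is covered by $4n_k$ intervals of length $2n_k^{-1-\kappa_k}$. Thus
$\ldim\Gamma\leq\lim1/(1+\kappa_k)=2-\alpha$. A strict inequality is excluded by
Theorem~\ref{th:general}.
\end{proof}

\section{Phase transition in a rugged potential}

In this section we prove Theorem~\ref{th:many}. Write $\mu_k=\mu_{U_k}$. These measures are
balanced and carried by $[-1,1]$.

\subsection{The case $\alpha<1$}

Let $\mu_k\to\mu$ along a subsequence. The kernel $K$ is locally integrable, so the fluxes are
the functions $\alpha^{-1}K*\mu_k$. Approximating $K$ in $L^1(-2,2)$ by continuous functions,
we see that $F_{\mu_k}\to F_\mu$ in $L^1(-1,1)$. The positive part of $F_{\mu_k}$ vanishes a.e.\
on $\{U_k'\leq0\}$, and its negative part vanishes on $\{U_k'>0\}$. In the limit,
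\[
\int_{-1}^1F_\mu^+(1-\xi)\,dx=\int_{-1}^1F_\mu^-\,\xi\,dx=0 .
\]
Since $0<\xi<1$, we get $F_\mu=0$ a.e.\ on $(-1,1)$.

The law $\nu_\alpha$ has the same property. Indeed, Euler's integral gives
$\int(z-t)^{-\alpha}\nu_\alpha(dt)=(z-1)^{-\alpha/2}(z+1)^{-\alpha/2}$. At $z=x+i0$, $|x|<1$, the
right-hand side has argument $-\pi\alpha/2$. The left-hand side is $I_-+e^{-i\pi\alpha}I_+$, where
$I_-$ and $I_+$ are the integrals of $|x-t|^{-\alpha}\nu_\alpha(dt)$ over $t<x$ and $t>x$. Hence
$I_-=I_+$.

So for $\varrho=\mu-\nu_\alpha$ the function $\int|x-t|^{1-\alpha}\varrho(dt)$ is constant on
$[-1,1]$. As $\varrho$ has total mass zero,
\[
0=\iint|x-t|^{1-\alpha}\varrho(dx)\varrho(dt)
=-c'\int|\hat\varrho(\omega)|^2|\omega|^{\alpha-2}d\omega .
\]
Thus $\mu=\nu_\alpha$, which proves (a).

For Rastrigin's potentials $U_k'=x-\sin kx$. Averaging over the fast phase gives
$\xi(x)=\frac12+\frac1\pi\arcsin x$ on $[-1,1]$, so (a) applies.

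\subsection{The case $\alpha=1$}

By \eqref{eq:MK} and the weak$^*$ convergence of the phases, every limit point of $\mu_k$ has
phase $\xi$. This proves (b). The semicircle law has $G(x+i0)=2(x-i\sqrt{1-x^2})$ on $(-1,1)$.
Its phase there is $1-\frac1\pi\arccos x=\frac12+\frac1\pi\arcsin x$, which is the function
$\xi$ of Rastrigin's potentials.

\subsection{The case $\alpha>1$}

Let $k\geq7$, $\ell=2\pi/k$ and $y_j=j\ell$, $j\in\Z$. Since $U_k'(y_j)=y_j$, we have
$y_jF_{\mu_k}(y_j)\geq0$ for $j\neq0$. Put $f(y)=\max(-1,\min(y,1))$. Then
\begin{equation}\label{eq:W}
\int W\,d\mu_k\geq0,\qquad\text{where}\quad W(m)=\sum_jf(y_j)K(y_j-m).
\end{equation}
As in the proof of Corollary~\ref{c:inv}, every atom $m$ of $\mu_k$ is a local minimum. So
$\sin km=m$ and $\cos km\leq1/k<\frac12$. In particular $\dist(m,\ell\Z)\geq\ell/6$, and therefore
\[
\Big|W(m)-m\sum_jK(y_j-m)\Big|\leq\sum_j\frac{\min(|y_j-m|,2)}{|y_j-m|^\alpha}\leq\frac C\ell .
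\]
Let $m>0$, and let $u$ be the fractional part of $m/\ell$. Then $u\in(0,\frac12)$ and
$m=\sin2\pi u\leq\pi(1-2u)$. All terms of the next series are negative. Keeping only the
first one, we get
\[
\sum_jK(y_j-m)=\frac1{\ell^\alpha}\sum_{j\geq0}\big[(j+1-u)^{-\alpha}-(j+u)^{-\alpha}\big]
\leq-\frac{\alpha(1-2u)}{\ell^\alpha}\leq-\frac{\alpha m}{\pi\ell^\alpha}.
\]
The case $m<0$ is symmetric. Thus $W(m)\leq-\alpha m^2/(\pi\ell^\alpha)+C/\ell$ at every atom.
Now \eqref{eq:W} gives $\int x^2\mu_k(dx)\leq C\ell^{\alpha-1}$. This completes the proof of
Theorem~\ref{th:many}.\qed

\section{Conclusion and discussion}

For Cauchy flights in a confining potential on the line, the Markov--Krein formula plays
the part that the Gibbs formula plays for Brownian motion. It gives the stationary law at
every temperature and the outcome of every slow cooling. That outcome depends only on the
sign of the force, and it determines this sign almost everywhere.

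The Cauchy index also separates two kinds of behaviour. For $\alpha<1$, a fine pattern of
slopes with non-degenerate proportions has no effect in the limit of
Theorem~\ref{th:many}. For $\alpha>1$, fine patterns can dominate. This brings the particle to
the bottom of Rastrigin's funnel, which gives a precise instance of the search by the widths
of the wells proposed in \cite{P07}. The same sensitivity destroys the limit in
Theorem~\ref{th:chaos}.

One case is left open. For $\alpha<1$ and $\ldim\Gamma\geq\alpha$ we prove neither convergence
nor its failure. Our arguments use the order of the real line. In higher dimensions they
apply directly only to separable potentials driven by independent coordinates.

\end{document}
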